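\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{SVR-based Estimation of Unknown Linear Systems:\\ A Corrected Bound and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of a noisy linear time-invariant system by Support Vector Regression (SVR) with quadratic loss, using all transitions of $N$ independent roll-outs. The main theorem of Ding, Wang, He, Chen and Guan (arXiv:2205.07004, Theorem~1) asserts an $\mathcal{O}(1/\sqrt N)$ confidence region for this estimator. That theorem cannot be proved as stated, because it is false: for every admissible system and every regularization parameter $\gamma>0$, the coverage probability of its region tends to zero. We prove a corrected theorem for the same estimator and data, with the same rate, explicit constants and no stability assumption. It requires $N$ to be at least a constant multiple of the dimension. The proof takes about a page and applies Markov's inequality to one integral. It uses no covering argument, no eigenvalue bound for a random matrix and no imported concentration theorem. We also recover the original inequalities for a rescaled least squares estimator, under a lower bound on $\gamma$ that cannot be dropped.
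\end{abstract}

\section{Introduction}\label{sec:intro}

An observer designed from an estimated model can be certified only if the model error is bounded for the amount of data at hand. When the system may be unstable, the data are usually collected in many short experiments, called roll-outs. Ding et al.~\cite{ding} fit such data by SVR with a parameter $\gamma$. Their Theorem~1 bounds the estimation error, and their error intervals, gain design and end-to-end rates are derived from it. We show that this theorem is false, and we give a short proof of a corrected version.

Valid bounds of order $1/\sqrt N$ are known for Ordinary Least Squares (OLS), and we claim no novelty for the rate. Dean et al.~\cite{dean} keep only the last transition of each roll-out, so that results on Gaussian matrices apply. When all transitions are kept, the regressors depend on earlier noise. The standard treatment \cite{simchowitz,tutorial} then has two parts: a lower bound on the smallest eigenvalue of the Gram matrix, and a self-normalized martingale inequality \cite{abbasi}. The results closest to our corrected statement are of this kind. They are due to Tu, Frostig and Soltanolkotabi~\cite{tu} and to Xin et al.~\cite{xin}. Zhou and Tu~\cite{zhou} obtain sharper instance-dependent bounds in expectation from a second-order expansion. These three papers also allow non-Gaussian noise, which we do not consider.

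Likelihood arguments can avoid the eigenvalue bound. The short proof of Ziemann~\cite{short} is the closest to ours in spirit. It bounds the expected error by a mutual information, using a theorem on the total variation distance between Gaussian laws. This gives a rate for finite model classes, while the extension to a continuum calls for stability and discretization. Shekhtman et al.~\cite{shekhtman} treat many trajectories by Hellinger localization and coverings. Table~\ref{tab:compare} compares the ingredients of these proofs.

\begin{table}[t]
\centering\small
\caption{Main ingredients of the present proof and of related proofs}\label{tab:compare}
\begin{tabular}{llp{8.4cm}}
\toprule
Paper & Data & Ingredients\\
\midrule
This work & All & Gaussian integrals; H\"older, Jensen and Markov inequalities\\
Dean et al.~\cite{dean} & Final & Singular value bounds for Gaussian matrices\\
Tu et al.~\cite{tu}, Xin et al.~\cite{xin} & All & Lower tail of the Gram matrix; self-normalized martingales\\
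Zhou and Tu~\cite{zhou} & All & Second-order expansion; Hanson--Wright and small-ball bounds\\
Ziemann~\cite{short} & All & Donsker--Varadhan formula; Gaussian total variation theorem; finite or discretized model class\\
Shekhtman et al.~\cite{shekhtman} & All & Coverings; Hellinger localization\\
\bottomrule
\end{tabular}
\end{table}

Our argument combines known devices. Locating an estimator through a fractional power of the likelihood ratio is classical \cite{ih,zhang}. The concave quadratic that we use is an offset process in the sense of \cite{liang}, and integrating an exponential supermartingale over its parameter is the method of mixtures \cite{abbasi}. Smoothing a quadratic form at the cost of its trace comes from the PAC-Bayesian analyses of Audibert and Catoni~\cite{audibert} and Oliveira~\cite{oliveira}. Uniform smoothing measures appear in \cite{mourtada,bernstein}. The simplification here is to smooth the noise term and the Gram matrix together, on a ball near the true parameter, so that the two parts of the standard proof become one calculation.

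We obtain three results.
\begin{itemize}
\item Theorem~1 of \cite{ding} fails for the SVR estimator on every admissible system. When the noise is large, no other estimator satisfies it either.
\item A corrected bound holds for every $\gamma\ge0$ and every confidence level, for stable and unstable systems. Its proof is elementary and self-contained.
\item The inequalities of \cite{ding} hold exactly as printed for OLS divided by $1+\gamma$, once $\gamma$ and $N$ exceed explicit thresholds.
\end{itemize}

Section~\ref{sec:setup} describes the model and the estimator. Section~\ref{sec:bounds} states the error bounds, Section~\ref{sec:gain} applies them to observer gains, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\textbf{Notation.} Vectors and matrices are bold, and $\bm A_i$ is row $i$ of $\bm A$. The Euclidean and spectral norms are both written $\|\cdot\|$. The symbol $\preceq$ is the semidefinite order, $\rho(\cdot)$ is the spectral radius, and $\mathcal B(\bm a,r)$ is the closed ball with center $\bm a$ and radius $r$. Logarithms are natural.

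\section{Problem Setup}\label{sec:setup}

The system is
\begin{equation}\label{eq:system}
\bm x_{k+1}=\bm A\bm x_k+\bm B\bm u_k+\bm w_k,
\qquad \bm w_k\sim\mathcal N(0,\sigma_w^2\bm I_n),
\end{equation}
with unknown $\bm A\in\mathbb R^{n\times n}$ and $\bm B\in\mathbb R^{n\times m}$. We put $d=n+m$ and keep the hypothesis of \cite{ding}.

\begin{assumption}\label{as:1}
The bounds $\|\bm A\|\le M$ and $\|\bm B\|\le M$ hold, $\det\bm A\ne0$, and the pair $(\bm A,\bm B)$ is stabilizable.
\end{assumption}

Our upper bounds use only the two norm conditions.

\subsection{Data Collection}

Each of $N$ roll-outs starts at $\bm x_0=0$ and is driven by inputs $\bm u_k\sim\mathcal N(0,\sigma_u^2\bm I_m)$. Its states and inputs are recorded up to time $T_0\ge2$. All inputs and noises are independent, and $\sigma_u,\sigma_w>0$. Let $\bm z_k^j=[\bm x_k^j;\bm u_k^j]\in\mathbb R^d$ be the regressor at time $k$ in roll-out $j$. Throughout, $\sum_{j,k}$ runs over $1\le j\le N$ and $0\le k<T_0$, and $N_0=(T_0-1)N$.

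The input $\bm u_k$ is independent of $\bm x_k$, and for $k\ge1$ the state $\bm x_k$ contains the independent summand $\bm w_{k-1}$. Hence
\begin{equation}\label{eq:Gamma}
\bm\Gamma:=\sum_{k=0}^{T_0-1}\E\,\bm z_k^j\bm z_k^{j\top}
\succeq(T_0-1)\begin{bmatrix}\sigma_w^2\bm I_n&0\\0&\sigma_u^2\bm I_m\end{bmatrix}.
\end{equation}
All results below remain valid if the term $k=0$ is omitted from the sums, so that exactly $N_0$ transitions are used.

\subsection{SVR Procedure}

Fix a row $i$ and write $\bm\beta=[\bm A_i,\bm B_i]^\top$. The SVR program of \cite{ding} minimizes
\[
\frac12\|\bm b\|^2+\frac1{2\gamma}\sum_{j,k}\big((\xi_{jk}^+)^2+(\xi_{jk}^-)^2\big)
\]
over $\bm b\in\mathbb R^d$ and $\xi_{jk}^\pm\ge0$, subject to $-\xi_{jk}^-\le x_{k+1,i}^j-\bm b^\top\bm z_k^j\le\xi_{jk}^+$. The optimal slack variables are the positive and negative parts of the residual. The estimate $\tilde{\bm\beta}=[\tilde{\bm A}_i,\tilde{\bm B}_i]^\top$ is therefore the ridge estimate, determined by
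\begin{equation}\label{eq:normal}
\sum_{j,k}\bm z_k^j\big(x_{k+1,i}^j-\bm z_k^{j\top}\tilde{\bm\beta}\big)=\gamma\tilde{\bm\beta}.
\end{equation}
We also allow $\gamma=0$ in \eqref{eq:normal}, which gives OLS. The errors are $\Delta\bm A=\bm A-\tilde{\bm A}$ and $\Delta\bm B=\bm B-\tilde{\bm B}$.

\section{SVR Estimation Error Bound Analysis}\label{sec:bounds}

Let $0<\delta<1$ and $c_\delta=1+\sqrt{2\log(1/\delta)}$. Theorem~1 of \cite{ding} asserts that, with probability at least $1-\delta$,
\begin{subequations}\label{eq:claim}
\begin{align}
\frac{\|\gamma\tilde{\bm A}_i-\Delta\bm A_i\|}{1+\gamma}
&\le\mathcal H_A:=c_\delta\sqrt{\frac{\theta_A+n\gamma M^2}{(1+\gamma)N_0}},\label{eq:claimA}\\
\frac{\|\gamma\tilde{\bm B}_i-\Delta\bm B_i\|}{1+\gamma}
&\le\mathcal H_B:=c_\delta\sqrt{\frac{\theta_B+m\gamma M^2}{(1+\gamma)N_0}},\label{eq:claimB}
\end{align}
\end{subequations}
where
\[
\theta_A=\frac{4n(mM\sigma_u^2+\sigma_w^2)}{N(nM^{2T_0-1}\sigma_u^2+M^{2T_0-2}\sigma_w^2)},\qquad
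\theta_B=\frac{4m\big(nM^{2T_0-1}\sigma_u^2+(M^{2T_0-2}+1)\sigma_w^2\big)}{N\sigma_u^2}.
\]
Since $\gamma\tilde{\bm A}_i-\Delta\bm A_i=(1+\gamma)\tilde{\bm A}_i-\bm A_i$, and likewise for $\bm B$, these are confidence balls centered at $1+\gamma$ times the estimate. Both the center and the radius need correction.

\begin{theorem}\label{th:false}
Fix $\gamma>0$, $\delta\in(0,1)$, $M>0$, $T_0$, $\sigma_u$ and $\sigma_w$.
\begin{enumerate}
\item[(a)] For the SVR estimate, every system satisfying Assumption~\ref{as:1} and every row $i$, the probability of \eqref{eq:claimA} tends to $0$ as $N\to\infty$.
\item[(b)] Let $n=m=1$, $\delta\le1/4$ and $\gamma(1+\gamma)M^2\le\sigma_w^2/(25c_\delta^2\sigma_u^2)$. For all large $N$, no estimator satisfies \eqref{eq:claimB} with probability at least $1-\delta$ on every system satisfying Assumption~\ref{as:1}.
\end{enumerate}
\end{theorem}
\begin{proof}
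This is proved in Appendix~\ref{app:false}.
\end{proof}

\begin{remark}
Two steps in \cite{ding} account for the failure. Its Appendix~B identifies the SVR estimate with OLS divided by $1+\gamma$. This identity is valid when $\sum_{j,k}\bm z_k^j\bm z_k^{j\top}=\bm I$, but here that matrix grows like $N\bm\Gamma$. Its Appendix~C then applies a bound for the mean of $N_0$ independent vectors to a single estimate, which divides the covariance by the sample size a second time.
\end{remark}

For the corrected bound we need one standard Gaussian calculation. It allows arbitrary correlation within a roll-out, which is why stability plays no role.

\begin{lemma}\label{lem:gauss}
Let $\bm g$ be a centered Gaussian vector with $\E\|\bm g\|^2=\mu$. For every real $\lambda$ with $2\lambda\mu<1$,
\[
\E\,e^{\lambda\|\bm g\|^2}\le(1-2\lambda\mu)^{-1/2}.
\]
\end{lemma}
\begin{proof}
The calculation is in Appendix~\ref{app:gauss}.
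\end{proof}

Our main result is stated in terms of the scale
\begin{equation}\label{eq:sigma}
\sigma^2=\max\{\sigma_w^2,\ \gamma M^2/d\}.
\end{equation}

\begin{theorem}\label{th:main}
Let $\|\bm A\|,\|\bm B\|\le M$, $\gamma\ge0$ and $N\ge8d$. For each row $i$ and every $t\ge0$, the estimate \eqref{eq:normal} satisfies
\[
\Prob\Big\{\|\bm\Gamma^{1/2}(\tilde{\bm\beta}-\bm\beta)\|\ge\sigma\big(\sqrt{d/N}+t\big)\Big\}
\le e^{2d}\,(1+2t^2)^{-N/16}.
\]
\end{theorem}
\begin{proof}
The full argument is in Appendix~\ref{app:main}.
\end{proof}

The idea is that a certain random concave quadratic vanishes at the origin and is not very negative at the estimation error. If the error is large, the exponential of this quadratic must have a sizable integral over a shell around the origin. The expectation of that integral is small, so a large error is unlikely.

Theorem~\ref{th:main} covers every confidence level. After the usual burn-in, it takes the following form, which replaces \eqref{eq:claim}.

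\begin{corollary}\label{co:rate}
Let $\ell=2d+\log(1/\delta)$ and $N\ge16\ell$. For every $\gamma\ge0$ and each row $i$, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
\|\Delta\bm A_i\|\le\frac{5\sigma}{\sigma_w}\sqrt{\frac{\ell}{N_0}}
\qquad\text{and}\qquad
\|\Delta\bm B_i\|\le\frac{5\sigma}{\sigma_u}\sqrt{\frac{\ell}{N_0}}.
\end{equation}
\end{corollary}

Thus the rate $1/\sqrt{N_0}$ and the factor $\sqrt{\log(1/\delta)}$ claimed in \cite{ding} are retained, and no power $M^{T_0}$ appears. The radius does not decrease with $\gamma$, so the bound shows no advantage of SVR over OLS.

\begin{remark}
The restriction on $N$ can be removed by projecting $\tilde{\bm A}_i$ and $\tilde{\bm B}_i$ onto the ball $\mathcal B(0,M)$. Projection does not increase either error and makes each at most $2M$, which is below $8M\sqrt{\ell/N}$ when $N<16\ell$. The projected estimate therefore satisfies \eqref{eq:rate} for all $N\ge1$ and all $\delta$, once each radius is replaced by its maximum with $8M\sqrt{\ell/N}$.
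\end{remark}

One may instead read \eqref{eq:claim} as a statement about the rescaled OLS estimator that appears in Appendix~B of \cite{ding}. With that reading, the printed inequalities hold in the following range.

\begin{corollary}\label{co:printed}
Let $[\hat{\bm A},\hat{\bm B}]$ be the OLS estimate, and use $[\tilde{\bm A},\tilde{\bm B}]=[\hat{\bm A},\hat{\bm B}]/(1+\gamma)$ in place of the SVR estimate. If $N\ge16\ell$ and
\begin{equation}\label{eq:gamma}
\gamma(1+\gamma)M^2\ge50d\,\max\Big\{\frac1n,\ \frac{\sigma_w^2}{m\sigma_u^2}\Big\},
\end{equation}
then, for each row $i$, both inequalities \eqref{eq:claim} hold with probability at least $1-\delta$.
\end{corollary}

Appendix~\ref{app:cor} derives both corollaries. For $n=m=1$ and $\sigma_w\ge\sigma_u$, Theorem~\ref{th:false}(b) with $\delta=1/4$ shows that \eqref{eq:gamma} is necessary up to an absolute constant.

\section{Results on Stable Gain Design}\label{sec:gain}

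Given an output matrix $\bm C$, an observer gain $\bm L$ is called stable if $\rho(\bm A-\bm{LC})<1$. The test in \cite[Theorem~2]{ding} applies Gershgorin's theorem to intervals centered at $(1+\gamma)\tilde{\bm A}$. The same idea works with the corrected region.

\begin{corollary}\label{co:gain}
Let $\ell'=2d+\log(n/\delta)$ and $N\ge16\ell'$, and set
\[
\epsilon_A=\frac{5\sigma}{\sigma_w}\sqrt{\frac{n\ell'}{N_0}},\qquad
\epsilon_B=\frac{5\sigma}{\sigma_u}\sqrt{\frac{n\ell'}{N_0}}.
\]
With probability at least $1-\delta$, the SVR estimate satisfies $\|\Delta\bm A\|\le\epsilon_A$ and $\|\Delta\bm B\|\le\epsilon_B$, and every gain $\bm L$ with
\[
\max_i\sum_{l=1}^n\big|(\tilde{\bm A}-\bm{LC})_{i,l}\big|+\epsilon_A<1
\]
is stable.
\end{corollary}

The proof is also in Appendix~\ref{app:cor}. The performance bound in \cite[Theorem~3]{ding} takes bounds on $\|\Delta\bm A\|$ and $\|\Delta\bm B\|$ as hypotheses. Corollary~\ref{co:gain} supplies valid ones. We do not examine the rest of that performance analysis.

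\section{Conclusion}\label{sec:conclusion}

The confidence region of \cite{ding} is wrongly centered, and under large noise it is too small for any estimator. The SVR estimate nevertheless converges at the claimed rate, whether or not the system is stable. This follows from a single integral estimate, with no separate analysis of the smallest eigenvalue of the Gram matrix.

Two extensions are not addressed here.
\begin{itemize}
\item For non-Gaussian inputs and noise, the argument needs a substitute for Lemma~\ref{lem:gauss}.
\item Passing from rows to the spectral norm costs a factor $\sqrt n$, which a matrix version of the integral might avoid.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{th:false}}\label{app:false}

(a) The roll-outs are independent and identically distributed, and $\E\,\bm z_k^jw_{k,i}^j=0$. By \eqref{eq:Gamma}, \eqref{eq:normal} and the law of large numbers, almost surely
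\[
\tilde{\bm\beta}
=\Big(\frac1N\sum_{j,k}\bm z_k^j\bm z_k^{j\top}+\frac\gamma N\bm I\Big)^{-1}\frac1N\sum_{j,k}\bm z_k^jx_{k+1,i}^j
\longrightarrow\bm\Gamma^{-1}\bm\Gamma\bm\beta=\bm\beta .
\]
So the left side of \eqref{eq:claimA} tends to $\gamma\|\bm A_i\|/(1+\gamma)$. This limit is positive because $\bm A$ is invertible, whereas $\mathcal H_A\to0$.

(b) We use Le Cam's two-point method and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, which relates total variation distance to Kullback--Leibler divergence \cite[Chapter~2]{tsybakov}. Put $R=(1+\gamma)\mathcal H_B$, so that \eqref{eq:claimB} reads $|(1+\gamma)\tilde B-B|\le R$. Since $\theta_B\to0$,
\[
N_0R^2\longrightarrow c_\delta^2\gamma(1+\gamma)M^2\le\frac{\sigma_w^2}{25\sigma_u^2}.
\]
Consider the two systems with $A=M/2$ and $B\in\{M/2,\ M/2+3R\}$. Both satisfy Assumption~\ref{as:1} for large $N$, and their events \eqref{eq:claimB} are disjoint. If each event had probability at least $3/4$ under its own system, the two laws of the data would satisfy $\mathrm{TV}\ge1/2$.

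Given the past and the current input, the next state is Gaussian with variance $\sigma_w^2$ under both systems, and the two means differ by $3Ru_k$. The chain rule and $NT_0\le2N_0$ give
\[
\mathrm{KL}=NT_0\,\frac{9R^2\sigma_u^2}{2\sigma_w^2}\le\frac{9N_0R^2\sigma_u^2}{\sigma_w^2}\le\frac9{25}+o(1).
\]
Hence $\mathrm{TV}<1/2$ for large $N$, a contradiction. \qed

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

Let $\mu_l\ge0$ be the eigenvalues of the covariance of $\bm g$, so that $\sum_l\mu_l=\mu$. Diagonalizing gives $\E\,e^{\lambda\|\bm g\|^2}=\prod_l(1-2\lambda\mu_l)^{-1/2}$. The numbers $c_l=-2\lambda\mu_l$ exceed $-1$ and have a common sign, so $\prod_l(1+c_l)\ge1+\sum_lc_l=1-2\lambda\mu$ by induction. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Put $\bm q_k^j=\bm\Gamma^{-1/2}\bm z_k^j$, so that $\sum_k\E\,\bm q_k^j\bm q_k^{j\top}=\bm I$ in each roll-out. Let
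\[
\bm V=\sum_{j,k}\bm q_k^j\bm q_k^{j\top},\qquad
\bm s=\frac1\sigma\sum_{j,k}\bm q_k^jw_{k,i}^j,\qquad
\bm h=\frac1\sigma\bm\Gamma^{1/2}(\tilde{\bm\beta}-\bm\beta),\qquad
r=\sqrt{d/N}.
\]
We must bound $\Prob\{\|\bm h\|\ge r+t\}$. For $\bm v\in\mathbb R^d$ define
\[
F(\bm v)=\tfrac12\big(\bm v^\top\bm s-\bm v^\top\bm V\bm v\big),\qquad
G(\bm v)=F(\bm v)+\frac{\tr\bm V}{2N}.
\]

\emph{Step 1: the mean of $e^{G}$ at a fixed point.}
Fix $\bm v$. The variable $\exp(\bm v^\top\bm s-\frac12\bm v^\top\bm V\bm v)$ is the product of the factors $\exp(c\,w_{k,i}^j/\sigma-c^2/2)$ with $c=\bm v^\top\bm q_k^j$. Given the past and $\bm z_k^j$, such a factor has mean $\exp\big(\frac{c^2}{2}(\sigma_w^2/\sigma^2-1)\big)\le1$. So the product has mean at most $1$.

In each of the $N$ independent roll-outs, apply Lemma~\ref{lem:gauss} to $\bm g=(\bm v^\top\bm q_k^j)_k$ with $\mu=\|\bm v\|^2$ and $\lambda=-1$, and to $\bm g=(\bm q_k^j)_k$ with $\mu=d$ and $\lambda=2/N$. Together with H\"older's inequality, this gives
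\begin{align}
\E\,e^{G(\bm v)}
&\le\Big(\E\,e^{\bm v^\top\bm s-\frac12\bm v^\top\bm V\bm v}\Big)^{1/2}
\Big(\E\,e^{-\bm v^\top\bm V\bm v}\Big)^{1/4}
\Big(\E\,e^{2\tr\bm V/N}\Big)^{1/4}\nonumber\\
&\le(1+2\|\bm v\|^2)^{-N/8}\,(1-4d/N)^{-N/8}
\le2^d\,(1+2\|\bm v\|^2)^{-N/8}.\label{eq:point}
\end{align}
The last inequality uses $1-y\ge4^{-y}$ for $0\le y\le1/2$.

\emph{Step 2: a large error forces a large integral.}
Substitute $x_{k+1,i}^j=\bm z_k^{j\top}\bm\beta+w_{k,i}^j$ in \eqref{eq:normal} and take the inner product with $\tilde{\bm\beta}-\bm\beta$. Using $\|\bm\beta\|^2\le2M^2$ and \eqref{eq:sigma}, we obtain
\[
2\sigma^2F(\bm h)=\gamma(\tilde{\bm\beta}-\bm\beta)^\top\tilde{\bm\beta}
=\gamma\big\|\tilde{\bm\beta}-\tfrac12\bm\beta\big\|^2-\tfrac\gamma4\|\bm\beta\|^2
\ge-\tfrac12d\sigma^2 .
\]
Since $F$ is concave and $F(0)=0$, it follows that $F\ge-d/4$ on the segment from $0$ to $\bm h$.

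Suppose that $\|\bm h\|\ge r+t$, and let $\bm a$ be the point of this segment with norm $r+t$. The ball $\mathcal B(\bm a,r)$ lies in the deterministic shell
\[
S=\{\bm v:\ t\le\|\bm v\|\le t+2r\}.
\]
The uniform distribution on this ball has mean $\bm a$ and covariance $\frac{r^2}{d+2}\bm I\preceq\frac1N\bm I$. So the average of $F$ over the ball is at least $F(\bm a)-\tr\bm V/(2N)$, and the average of $G$ is at least $F(\bm a)\ge-d/4$. By Jensen's inequality,
\begin{equation}\label{eq:mass}
\int_Se^{G(\bm v)}\,\mathrm d\bm v\ge e^{-d/4}\vol\mathcal B(0,r).
\end{equation}

\emph{Step 3: Markov's inequality.}
We have $\vol S\le(2+t/r)^d\vol\mathcal B(0,r)$, and $\|\bm v\|\ge t$ on $S$. Apply Markov's inequality to the integral in \eqref{eq:mass}, and bound its expectation by Tonelli's theorem and \eqref{eq:point}:
\[
\Prob\{\|\bm h\|\ge r+t\}\le\big(2e^{1/4}\big)^d\,(2+t/r)^d\,(1+2t^2)^{-N/8}.
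\]
Because $N\ge8d$, Bernoulli's inequality gives
\[
(2+t/r)^2\le8+\frac{2t^2}{r^2}=8\Big(1+\frac N{8d}\,2t^2\Big)\le8\,(1+2t^2)^{N/(8d)}.
\]
The probability is therefore at most $(2\sqrt8\,e^{1/4})^d(1+2t^2)^{-N/16}$, and $2\sqrt8\,e^{1/4}<7.3<e^2$. \qed

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{co:rate}]
Note that $N\ge16\ell\ge8d$. In Theorem~\ref{th:main} take $t^2=16\ell/N\le1$. Then $1+2t^2\ge e^{t^2}$, so the failure probability is at most $e^{2d-\ell}=\delta$. Also $\sqrt{d/N}+t\le5\sqrt{\ell/N}$. Outside the failure event, \eqref{eq:Gamma} gives
\[
(T_0-1)\big(\sigma_w^2\|\Delta\bm A_i\|^2+\sigma_u^2\|\Delta\bm B_i\|^2\big)\le25\sigma^2\ell/N,
\]
which implies both bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:printed}]
Here $\gamma\tilde{\bm A}_i-\Delta\bm A_i=\hat{\bm A}_i-\bm A_i$, and likewise for $\bm B$. Apply Corollary~\ref{co:rate} to OLS, for which $\sigma=\sigma_w$. By $\ell\le2dc_\delta^2$ and \eqref{eq:gamma}, with probability at least $1-\delta$,
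\begin{align*}
\|\hat{\bm A}_i-\bm A_i\|^2&\le\frac{50dc_\delta^2}{N_0}
\le\frac{c_\delta^2\,n\gamma(1+\gamma)M^2}{N_0}\le(1+\gamma)^2\mathcal H_A^2,\\
\|\hat{\bm B}_i-\bm B_i\|^2&\le\frac{50dc_\delta^2\sigma_w^2}{\sigma_u^2N_0}
\le\frac{c_\delta^2\,m\gamma(1+\gamma)M^2}{N_0}\le(1+\gamma)^2\mathcal H_B^2.
\end{align*}
These are the inequalities \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:gain}]
Apply Corollary~\ref{co:rate} to each row with $\delta/n$ in place of $\delta$. With probability at least $1-\delta$, all rows satisfy $\|\Delta\bm A_i\|\le\epsilon_A/\sqrt n$ and $\|\Delta\bm B_i\|\le\epsilon_B/\sqrt n$. The spectral norm bounds follow by comparison with the Frobenius norm. By Cauchy--Schwarz, every absolute row sum of $\Delta\bm A$ is at most $\epsilon_A$. Hence every absolute row sum of $\bm A-\bm{LC}=(\tilde{\bm A}-\bm{LC})+\Delta\bm A$ is less than $1$, and so $\rho(\bm A-\bm{LC})<1$.
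\end{proof}

\end{document}
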